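# Lower Bounds on Smooth Reformulations for Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation relies on optimality conditions with an invertible Jacobian. When the natural conditions of a projection or proximity operator are singular, one may hope to repair them by rewriting the constraint set or regularizer with auxiliary variables. We prove lower bounds on such input-independent reformulations. If a smooth, possibly nonconvex, reformulation with $p$ variables has no spurious local minima and an invertible KKT matrix at one solution, then the subdifferential at that solution is a spectrahedron of order at most $p$. At a permutation matrix, projection onto the $n\times n$ doubly stochastic matrices therefore needs at least $(n-1)!$ variables, and we determine the exact minimum. For convex reformulations, including dual and semidefinite ones, no size suffices in general: a polytope admits one whose primal–dual solution is unique at almost every input if and only if the polytope is simple. For doubly stochastic matrices, we also locate the spurious minima of small reformulations and show that small approximating quadratic programs are ill-conditioned.

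## 1 Introduction

Implicit differentiation obtains the derivative of a solution from optimality conditions $F=0$, by solving a linear system with matrix $A=-\partial_1F$. Blondel et al. [1] made this procedure modular: the user chooses $F$, along with pre- and post-processing maps, and automatic differentiation does the rest. Their guarantees require $A$ to be invertible. Their Theorem 1 bounds the Jacobian error in terms of $\alpha^{-1}$ and $\alpha^{-2}$, where $\alpha$ is a lower bound on the singular values of $A$. Their Theorem 2 shows that, for the Lasso with a generic design, the implicit function theorem applies away from the kinks of the solution path.

Elsewhere in their catalog, the natural conditions are singular on open sets of inputs. Consider the Euclidean projection onto the Birkhoff polytope $\mathcal B_n$ of doubly stochastic matrices. For almost every $\theta$, the projection of $t\theta$ is a permutation matrix once $t$ is large. There, $n^2-n$ inequalities are active in a space of dimension $(n-1)^2$, so the multipliers are not unique when $n\ge3$. One can try to reformulate the problem as another quadratic or conic program [2, 3], through duality, or through a nonconvex factorization [4, 5]. We ask whether such a reformulation can make $A$ invertible, and at what size.

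The theory of extended formulations [6, 7] gives no obstruction, since $n^2$ linear inequalities describe $\mathcal B_n$. Exponential lower bounds for this polytope are known for flow-based formulations [8] and tropical circuits [9]. Two works are closer to ours. Kaibel and Walter [10] prove exponential lower bounds on nondegenerate reformulations of several combinatorial polytopes, where the reformulation is a simple polytope mapped linearly onto the original. We allow nonlinear constraints, nonlinear maps or semidefinite blocks, and our size bounds assume nondegeneracy at only one point. Levin, Kileel and Boumal [11] characterize, through its first two derivatives, when a given smooth parametrization creates no spurious second-order critical points. We use the same second-order data to bound the dimension of every such parametrization.

Our contributions are as follows.

- We show that a smooth reformulation with an invertible KKT matrix and no spurious local minima forces a **spectrahedral subdifferential** (Theorem 1). This gives a tight factorial bound for $\mathcal B_n$ and superpolynomial bounds for common regularizers (Table 1).
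- For convex reformulations of projections onto polytopes, we show that an analogue of the Lasso theorem of [1] is possible **exactly for simple polytopes** (Theorem 2).
- For $\mathcal B_n$, we find inputs of an explicit form at which a small reformulation with invertible $A$ has a spurious minimum and returns the **wrong Jacobian** (Theorem 3). The threshold on the scale of these inputs is sharp.
- We show that polynomial-size quadratic programs approximating the projection onto $\mathcal B_n$ within $\varepsilon$ have $\alpha=O(n^{1/4}\sqrt\varepsilon)$, when their constraints are normalized (Theorem 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\operatorname{ri}$ for the relative interior. The symbol $\partial$ denotes the Jacobian of a smooth map or the subdifferential of a convex function. A convex set $\mathcal C$ has indicator function $I_{\mathcal C}$ and normal cones $N_{\mathcal C}(x)$. A *spectrahedron of order $k$* is a set $\{y\in Y:S(y)\succeq0\}$, where $Y$ is an affine subspace and $S$ is an affine map into symmetric $k\times k$ matrices. A vertex is *simple* if its edge directions are linearly independent, and a polytope is simple if all its vertices are. The number of simple directed cycles in the complete digraph on $n$ nodes is
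$$\Delta_n=\sum_{l=2}^n\binom nl(l-1)!.$$

## 2 Reformulations with invertible optimality conditions

### 2.1 General principles

**Overview.** Let $g$ be a closed proper convex function on $\mathbb R^d$. We wish to differentiate
$$x^\star(\theta)=\operatorname*{argmin}_x\ \tfrac12\|x-\theta\|^2+g(x).$$
The choice $g=I_{\mathcal C}$ gives the projection onto $\mathcal C$. Recall that $x^\star(\theta)=\bar x$ if and only if $\theta-\bar x\in\partial g(\bar x)$.

**Smooth reformulations.** Our first model places no convexity or complexity restriction on the functions used.

**Definition 1.** A *smooth reformulation* of $g$ with $p$ variables consists of $C^2$ maps $\pi,h,G,H$ on an open subset of $\mathbb R^p$ such that $h(z)\ge g(\pi(z))$ whenever $G(z)\le0$ and $H(z)=0$. It defines the problem
$$\min_z\ \tfrac12\|\pi(z)-\theta\|^2+h(z)\quad\text{subject to}\quad G(z)\le0,\ H(z)=0.\tag{1}$$
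A feasible $\bar z$ is a *lift* of $\bar x$ if $\pi(\bar z)=\bar x$ and $h(\bar z)=g(\bar x)$. The reformulation is *exact* if every point of $\operatorname{dom}g$ has a lift.

Our lower bounds do not need exactness. As in [1], we differentiate (1) through the KKT mapping
$$F\big((z,\nu,\lambda),\theta\big)=\big(\nabla_z\mathcal L,\ H(z),\ \lambda\circ G(z)\big),\tag{2}$$
where $\mathcal L$ is the Lagrangian and $\circ$ is the entrywise product. We use two further terms.

- A lift $\bar z$ of $\bar x$ is **regular** if, for at least one $\theta$ with $x^\star(\theta)=\bar x$, it extends to a root of (2) at which $A$ is invertible.
- A point $\bar z$ is a **trap** at $\theta$ if it is a strict local minimizer of (1) with invertible $A$, yet $\pi(\bar z)\ne x^\star(\theta)$.

A trap passes the second-order optimality test, and the implicit function theorem applies to it, but it solves the wrong problem.

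**Theorem 1.** *Suppose that a smooth reformulation of $g$ with $p$ variables has a regular lift of $\bar x$ that is not a trap at any $\theta$. Then $\partial g(\bar x)$ is a spectrahedron of order at most $p$. If $\partial g(\bar x)$ is a polyhedron, it has at most $p$ facets.*

The proof is in Appendix A. As $\theta$ ranges over $\bar x+\partial g(\bar x)$, the lift stays optimal, while its multipliers and Hessian vary affinely. The second-order test is therefore a linear matrix inequality in $\theta$, and it must detect the whole boundary of this region.

**Convex reformulations.** Dual and conic formulations need not have the form (1). We treat them together through the monotonicity of their optimality conditions.

Let $\mathcal K_0$ be a product of half-lines, second-order cones and positive semidefinite cones. Its *order* is the sum of the dimensions of the factors of the first two kinds and the matrix orders of the third. Put $\mathcal K=\mathbb R^p\times\mathcal K_0$, with dual cone $\mathcal K^*=\{0\}\times\mathcal K_0$.

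**Definition 2.** A *convex reformulation* of the projection onto a nonempty closed convex set $\mathcal C$ is a $C^1$ map $\Phi=(\Phi_1,\Phi_2)$, monotone on $\mathbb R^d\times\mathcal K$, with the following property. For every $\theta$, the system
$$x+\Phi_1(x,w)=\theta,\qquad \mathcal K\ni w\perp\Phi_2(x,w)\in\mathcal K^*\tag{3}$$
has a solution, and every solution has $x=\operatorname{proj}_{\mathcal C}(\theta)$.

Here $w$ collects auxiliary variables and multipliers. The definition covers the KKT systems of smooth convex programs and quadratic cone programs that represent $\mathcal C$. It also covers dual problems. For example, minimizing $\frac12\|\Pi z-\theta\|^2+h(z)$ subject to $G(z)\le0$, with $h,G$ convex and output $x=\theta-\Pi z$, corresponds to
$$\Phi(x,z,\lambda)=\big(\Pi z,\ \nabla h(z)-\Pi^\top x+\partial G(z)^\top\lambda,\ -G(z)\big).$$

Suppose that a mapping $F$ vanishes on the solutions of (3) and has an invertible Jacobian at one of them. Then that solution is isolated. We assume only isolation, so the next result is independent of the choice of $F$.

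Call $\theta$ a *kink* if $\theta-\bar x\notin\operatorname{ri}N_{\mathcal C}(\bar x)$, where $\bar x=\operatorname{proj}_{\mathcal C}(\theta)$. For a polytope, kinks form a null set. Away from them, the Jacobian of the projection is the orthogonal projector onto the direction space of the smallest face containing $\bar x$.

**Theorem 2.** *Consider a convex reformulation whose cone $\mathcal K_0$ has order $k$. Suppose that (3) has an isolated solution at an input $\bar\theta$ that is not a kink, and let $\bar x=\operatorname{proj}_{\mathcal C}(\bar\theta)$.*

*(a) The cone $N_{\mathcal C}(\bar x)$ is a spectrahedron of order at most $k$. If it is polyhedral, it has at most $k$ facets.*

*(b) Suppose also that $\mathcal C$ is a polytope, that $\bar x$ is a vertex, and that (3) has an isolated solution at some input projecting into $\operatorname{ri}\mathcal C$. Then $\bar x$ is simple.*

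*Consequently, a polytope has a convex reformulation with an isolated solution at almost every input if and only if it is simple. In that case, the KKT matrix of its minimal description is invertible away from kinks.*

The proof is in Appendix B. Part (a) holds regardless of the number of free variables, and part (b) regardless of size.

### 2.2 Examples

Table 1 lists consequences of Theorem 1. The entries are verified in Appendix A.

**Table 1.** Variables needed for a regular lift of $\bar x$ that is never a trap.

| Function $g$ | Point $\bar x$ | Lower bound on $p$ |
|---|---|---|
| $\ell_1$ norm | $0$ | $2d$ |
| $\ell_\infty$ norm | $0$ | $2^d$ |
| OSCAR, both weights positive | $0$ | $3^d-1$ |
| Anisotropic total variation, $m\times m$ grid | a constant image | $(m-1)^m$ |
| Indicator of $\mathcal B_n$ | a permutation matrix | $\Delta_n$ |
| Indicator of $\mathcal B_n$ | bipartite support graph has $c$ components | $\Delta_c$ |
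| $\ell_q$ norm, $1<q<\infty$, $q\ne2$, $d\ge2$ | $0$ | no finite $p$ |

**Birkhoff polytope.** The bound $\Delta_n$, which is $1{,}112{,}073$ for $n=10$, is attained. Let $P_\gamma$ be the permutation matrix of a cycle $\gamma$, and take $h=0$ and
$$\pi(z)=I+\sum_\gamma z_\gamma(P_\gamma-I),\qquad z\ge0,\qquad \operatorname{diag}\pi(z)\ge0.\tag{4}$$
This is exact, because every nonnegative circulation decomposes into cycles. It is also convex, so it has no traps. The lift $z=0$ of $I$ is regular: at $\theta=2I$, the multiplier of $z_\gamma\ge0$ is the length of $\gamma$.

The Frank–Wolfe reformulation of [1, Appendix A] uses $n!$ variables and is regular at every vertex. It is thus within a factor $n$ of optimal. By Theorem 2(a), duality and semidefinite constraints do not remove the factorial. By Theorem 2(b), for $n\ge3$ no convex reformulation has an invertible Jacobian almost everywhere, since $\Delta_n>(n-1)^2$.

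Both hypotheses of Theorem 1 are needed. The usual description of $\mathcal B_n$ has $n^2$ variables and no traps. The disjoint union of the simplices of a triangulation gives an exact reformulation with $(n-1)^2$ variables and regular lifts of all vertices.

**Norms.** For norms, Theorem 1 has a converse, obtained from a Burer–Monteiro factorization [5].

**Corollary 1.** *A norm has an exact smooth reformulation with no traps and a regular lift of $0$ if and only if its dual unit ball is a spectrahedron. If the least order of this spectrahedron is $k$, the least number of variables lies between $k$ and $k^2$.*

The Lasso, group Lasso and nuclear norm penalties all have dual balls that are spectrahedra of small order. Corollary 1 shows that this property is necessary for small factorizations of this kind.

**Parametrizations by manifolds.** Invertibility can be dropped if spurious second-order critical points are excluded. This is the property called "$2\Rightarrow1$" in [11].

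**Corollary 2.** *Let $\pi$ be a smooth map from a manifold $\mathcal M$ without boundary onto $\mathcal B_n$. Suppose that, for every smooth $f$, it sends second-order critical points of $f\circ\pi$ to stationary points of $f$ on $\mathcal B_n$. Then $\dim\mathcal M\ge\Delta_n$.*

**Current limitations.** The input must enter as in (1) or (3). We do not cover arbitrary input-dependent constraints or post-processing, nonconvex reformulations of the dual, or nonsmooth oracles for other sets. Our results concern invertibility, and do not say that the Jacobians are hard to compute. For $\mathcal B_n$, an efficient problem-specific method is given in [12].

## 3 Jacobian error and conditioning

Theorem 1 leaves open that traps occur only at extreme inputs, or that they lie close to the true solution. For the Birkhoff polytope, neither is the case. By symmetry, we work at the vertex $I$.

**Theorem 3.** *Let $m$ be an integer with $2\le m\le n/2$, let $0<\tau<m$, and let $t>1+\tau m/(m-\tau)$. Suppose that a smooth reformulation of $I_{\mathcal B_n}$ with*
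$$p\le2^{-m}\lfloor n/m\rfloor^\tau$$
*variables has a regular lift $\bar z$ of $I$. Then there is a permutation matrix $P$ with fewer than $m$ fixed points such that $\bar z$ is a trap at*
$$\theta=t(I+P).$$
*At this input, the true projection is $(I+P)/2$ and its Jacobian is a nonzero orthogonal projector. Implicit differentiation at $\bar z$ returns the zero matrix.*

Fix $L>0$ and $t>L+1$. Choose $\tau\in(L,t-1)$ and then a large constant $m$. For large $n$, the theorem applies to every reformulation with $n^{L+o(1)}$ variables and a regular lift of $I$. Polynomial size therefore produces traps at inputs with bounded entries, with half the mass misplaced in all but a bounded number of rows.

For integer $L$, the threshold $L+1$ cannot be lowered within Definition 1.

**Proposition 1.** *Let $L\ge1$ be an integer and let $t<L+1$. There is a smooth reformulation of $I_{\mathcal B_n}$, not necessarily exact, with at most $n^L\lceil\log n\rceil$ variables and a regular lift of $I$ that is not a local minimizer at $t(I+P)$ for any $P$ with fewer than $\log n$ fixed points.*

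Another way to restore invertibility is to perturb the problem, for instance by penalizing or shifting constraints. We bound the resulting conditioning for quadratic programming layers [2]:
$$\min_z\ \tfrac12z^\top Qz+c^\top z-\langle\theta,\Pi z\rangle\quad\text{subject to}\quad Ez=e,\ Mz\le b.\tag{5}$$
Here $Q\succeq0$, the map $\Pi$ is linear, and the rows of $M$ are scaled to have norm at most one. The output is $\Pi z$.

**Theorem 4.** *Let $m$ be an integer with $2\le m\le n/2$, and let $0\le\varepsilon\le\sqrt n/8$. Suppose that (5) has at most $(\lfloor n/m\rfloor/4)^{m/2}$ inequalities. Suppose that, whenever $\|\theta-2I\|\le8(m+1)\sqrt n$, it has a solution and all its solutions satisfy $\|\Pi z-\operatorname{proj}_{\mathcal B_n}(\theta)\|\le\varepsilon$. Then, at every primal–dual solution for $\theta=2I$, the smallest singular value $\alpha$ of the KKT matrix satisfies*
$$\alpha^2\le16(m+1)\sqrt n\,\varepsilon.$$

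With polynomially many inequalities, $m$ can be taken constant. The factor $\alpha^{-2}$ in the guarantee of [1] is then $\Omega(1/(\sqrt n\,\varepsilon))$, however many variables are added. We do not know whether this dependence on $\varepsilon$ is tight. The proofs for this section are in Appendix C.

## 4 Conclusion

Requiring invertible optimality conditions can make a problem with a short description very expensive to reformulate. In the models studied here, the cost is governed by descriptions of the subdifferential by a matrix inequality without auxiliary variables. For the Birkhoff polytope, the size grows from $n^2$ to $\Delta_n$ at a single vertex, and no convex reformulation works almost everywhere when $n\ge3$. Guarantees for such layers must therefore handle singular systems or use optimality mappings outside these models.

# Appendix

## A Proofs for smooth reformulations

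The following degree bound is standard; see [13, 14].

**Lemma 1.** *A polyhedron that is a spectrahedron of order $k$ has at most $k$ facets.*

*Proof.* Restrict $S$ to the affine hull of the polyhedron, and take a relative interior point $y_0$. Every $S(y)$ vanishes on $\ker S(y_0)$, first for $y$ in the polyhedron and then on its hull. After removing this common kernel, $S(y_0)\succ0$. Thus $\det S$ is a nonzero polynomial of degree at most $k$. It vanishes on the relative boundary, so the affine equation of each facet divides it. ∎

**Proof of Theorem 1.** Let $\bar z$ be the lift, and let $\mathcal I$ index its active inequalities. Let the rows of $\Gamma$ be the gradients at $\bar z$ of all equalities and active inequalities. At a root of (2), inactive inequalities have zero multipliers, so
$$\det A=\pm\prod_{i\notin\mathcal I}G_i(\bar z)\prod_{i\in\mathcal I}\lambda_i\cdot\det\begin{pmatrix}\nabla_z^2\mathcal L&\Gamma^\top\\ \Gamma&0\end{pmatrix}.\tag{6}$$
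Regularity therefore implies that $\Gamma$ has full row rank. Let the columns of $V$ form a basis of $\ker\Gamma$. The block matrix in (6) is then invertible exactly when $V^\top\nabla_z^2\mathcal L\,V$ is.

Write $\theta=\bar x+y$. The gradient of the objective at $\bar z$ is $\nabla h-\partial\pi^\top y$. The vectors $y$ for which it lies in the range of $\Gamma^\top$ form an affine subspace $Y$. On $Y$, stationarity determines unique multipliers $\nu(y)$ and $\lambda_{\mathcal I}(y)$, of unrestricted sign, and these are affine in $y$. So is
$$\nabla_z^2\mathcal L(y)=\partial\pi^\top\partial\pi+\nabla^2h-\sum_ay_a\nabla^2\pi_a+\sum_j\nu_j(y)\nabla^2H_j+\sum_{i\in\mathcal I}\lambda_i(y)\nabla^2G_i,$$
with all derivatives taken at $\bar z$. Define the block diagonal matrix
$$S(y)=\operatorname{diag}(\lambda_{\mathcal I}(y))\oplus V^\top\nabla_z^2\mathcal L(y)V.\tag{7}$$
Its order is $|\mathcal I|+\dim\ker\Gamma\le p$. By (6), it is invertible exactly when $A$ is.

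If $y\in\partial g(\bar x)$, then $\bar z$ is a global minimizer of (1), because $h\ge g\circ\pi$ on the feasible set with equality at $\bar z$. The first- and second-order necessary conditions [15, Theorems 12.1 and 12.5] give $y\in Y$ and $S(y)\succeq0$. By regularity, $S(\bar y)\succ0$ for one such $\bar y$.

Conversely, if $S(y)\succ0$, then $\bar z$ is a strict local minimizer [15, Theorem 12.6] with invertible $A$. Since it is not a trap, $y\in\partial g(\bar x)$. Hence
$$\{y\in Y:S(y)\succ0\}\subseteq\partial g(\bar x)\subseteq\{y\in Y:S(y)\succeq0\}.$$
Moving toward $\bar y$ shows that the first set is dense in the third. The subdifferential is closed, so it equals the third set. Lemma 1 gives the facet bound. ∎

**Verification of Table 1.**

*Polyhedral regularizers.* The subdifferentials at $0$ of the $\ell_1$ and $\ell_\infty$ norms are the cube and the cross-polytope. That of OSCAR is a signed permutahedron with distinct positive weights. Its facet normals are the nonzero vectors of $\{-1,0,1\}^d$.

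For total variation, the subdifferential is the sum of the segments $[e_j-e_i,\,e_i-e_j]$ over grid edges. Each partition of the pixels into two connected sets gives a facet, since the edges inside the two sets span a subspace of dimension $m^2-2$. Taking the first $a_i\in\{1,\dots,m-1\}$ pixels of each row $i$ gives $(m-1)^m$ such partitions.

*Birkhoff polytope.* The tangent cone at $\bar x$ consists of matrices with zero row and column sums that are nonnegative where $\bar x$ vanishes. Restrict these matrices to the zero entries of $\bar x$. The kernel of this restriction is the lineality space of the cone.

Form a digraph with one node for each support component. For each zero entry $(i,j)$, add an arc from the component of row $i$ to that of column $j$. Signed entries on a connected bipartite graph can realize any row and column sums with equal totals. The image of the tangent cone is therefore the cone of nonnegative circulations on this digraph.

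Its extreme rays are the simple directed cycles, and they correspond to the facets of the normal cone. The digraph contains the complete digraph on $c$ nodes, with equality when $c=n$.

*The $\ell_q$ norm.* Let $q'$ be the dual exponent, and suppose that the $\ell_{q'}$ ball is a spectrahedron. After removing the common kernel and applying a congruence, its planar coordinate section is $\{y:y_1S_1+y_2S_2\preceq I\}$. Thus, as $t\to0$,
$$\lambda_{\max}(S_1+tS_2)=\|(1,t)\|_{q'}=1+\Theta(|t|^{q'}).$$
Let $\mathcal E$ be the top eigenspace of $S_1$. Since $q'>1$, the compression of $S_2$ to $\mathcal E$ is zero. If $S_2\mathcal E=0$, the left side equals $1$ for small $t$. Otherwise, a Schur complement shows that it is $1+\Theta(t^2)$. Hence $q'=2$. ∎

**Proof of Corollary 1.** The dual ball is $\partial g(0)$, so Theorem 1 gives necessity and the lower bound. Conversely, write the ball as $\{y:\sum_iy_iS_i\preceq I\}$ with matrices of order $k$. Since $y=0$ is strictly feasible, semidefinite duality gives
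$$g(x)=\min\{\operatorname{tr}W:W\succeq0,\ \langle S_i,W\rangle=x_i\text{ for all }i\}.$$
For $Z\in\mathbb R^{k\times k}$, put $\pi_i(Z)=\langle S_i,ZZ^\top\rangle$ and $h(Z)=\|Z\|^2$. This is exact, and the Hessian of (1) at $Z=0$, $\theta=0$ is $2I$.

The objective is $\phi(ZZ^\top)$ with $\phi$ convex. At a local minimizer, $\nabla\phi\,Z=0$. If $Z$ is invertible, then $\nabla\phi=0$. Otherwise, perturbing by $uv^\top$ with $0\ne v\in\ker Z$ gives $\nabla\phi\succeq0$. In both cases, $ZZ^\top$ minimizes $\phi$ over the semidefinite cone. There are thus no traps. ∎

**Proof of Corollary 2.** In a chart around a preimage $\bar z$ of $I$, we have a smooth reformulation with $h=0$ and no constraints. The matrix (7) is then defined without any regularity assumption, and it is positive semidefinite on $N_{\mathcal B_n}(I)$. If $y\in Y$ and $S(y)\succeq0$, then $\bar z$ is second-order critical for $f(x)=\frac12\|x-I-y\|^2$, so $y\in N_{\mathcal B_n}(I)$. This cone is thus a spectrahedron of order $\dim\mathcal M$, and Lemma 1 applies. ∎

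## B Proofs for convex reformulations

Let $\Sigma$ be the set of points $\xi=(x,w)$ with $\mathcal K\ni w\perp\Phi_2(\xi)\in\mathcal K^*$. Definition 2 says that $\{(x,\Phi_1(\xi)):\xi\in\Sigma\}$ is the graph of $N_{\mathcal C}$. We begin with a consequence of Minty's argument for variational inequalities.

**Lemma 2.** *Let $\xi_j=(x_j,w_j)\in\Sigma$ and $\Phi(\xi_j)=(y_j,s_j)$ for $j=0,1$. Suppose that $\langle y_1-y_0,x_1-x_0\rangle=0$. Then $[\xi_0,\xi_1]\subseteq\Sigma$, and $\Phi_1$ is affine on this segment. Moreover, with $\Psi=\partial\Phi(\xi_0)$, $a=\xi_1-\xi_0$ and $\tilde s=s_0+\Psi_2a$,*
$$\Psi_1a=y_1-y_0,\qquad\tilde s\in\mathcal K^*,\qquad\langle\tilde s,w_1\rangle=0,\qquad\langle\Psi a,a\rangle=0.$$

*Proof.* Monotonicity gives
$$0\le\langle\Phi(\xi_1)-\Phi(\xi_0),a\rangle=-\langle s_0,w_1\rangle-\langle s_1,w_0\rangle\le0,$$
so all three inner products vanish. For $0<\rho<1$, let $\xi_\rho$ and $\phi_\rho=(y_\rho,s_\rho)$ be the convex combinations, with weights $1-\rho$ and $\rho$, of the two points and of their images. For every $\xi\in\mathbb R^d\times\mathcal K$,
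$$\langle\Phi(\xi)-\phi_\rho,\xi-\xi_\rho\rangle=(1-\rho)\langle\Phi(\xi)-\Phi(\xi_0),\xi-\xi_0\rangle+\rho\langle\Phi(\xi)-\Phi(\xi_1),\xi-\xi_1\rangle\ge0.$$
Letting $\xi$ approach $\xi_\rho$ along segments shows that $\Phi(\xi_\rho)-\phi_\rho$ lies in $\{0\}\times\mathcal K^*$ and is orthogonal to $\xi_\rho$. Hence $\Phi_1(\xi_\rho)=y_\rho$, $\Phi_2(\xi_\rho)-s_\rho\in\mathcal K^*$ and $\xi_\rho\in\Sigma$.

Differentiating at $\rho=0$ gives $\Psi_1a=y_1-y_0$ and $\tilde s-s_1\in\mathcal K^*$. The vector $\Phi_2(\xi_\rho)\in\mathcal K^*$ is orthogonal to $w_\rho$, hence to both $w_0$ and $w_1$. The same is therefore true of $s_0$ and $\tilde s$. The last two claims follow. ∎

We also use the following fact. Suppose that an affine map sends a convex set $W$ onto $W'$, and that some point of $\operatorname{ri}W'$ has a single preimage in $W$. Then the map is injective on the affine hull of $W$. Indeed, the preimage lies in $\operatorname{ri}W$ by [16, Theorem 6.6], so a kernel direction would give a second preimage.

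**Proof of Theorem 2(a).** By Lemma 2, the solution set of (3) is convex, so an isolated solution is unique. Write $N=N_{\mathcal C}(\bar x)$. By the same lemma, $W=\{w:(\bar x,w)\in\Sigma\}$ is convex and $\Phi_1(\bar x,\cdot)$ maps it affinely onto $N$. The point $\bar y=\bar\theta-\bar x\in\operatorname{ri}N$ has one preimage. The map therefore has an affine inverse $w(y)$, defined on $\operatorname{span}N$.

Fix any $y_0$ orthogonal to $\mathcal C-\mathcal C$. It belongs to every normal cone of $\mathcal C$. Put $\xi_0=(\bar x,w(y_0))$ and $\Psi=\partial\Phi(\xi_0)$. Monotonicity and continuity of $\partial\Phi$ give $\Psi+\Psi^\top\succeq0$. For each $x'\in\mathcal C$, choose $\xi'=(x',w')\in\Sigma$ with $\Phi_1(\xi')=y_0$. Define
$$a=(\bar x,w(y))-\xi_0,\quad a'=\xi'-\xi_0,\quad s(y)=\Phi_2(\xi_0)+\Psi_2a,\quad s'=\Phi_2(\xi_0)+\Psi_2a'.$$

For $y\in N$, Lemma 2 applies to both $a$ and $a'$. Thus $s(y),s'\in\mathcal K^*$, with $s(y)\perp w(y)$ and $s'\perp w'$. Also, both $a$ and $a'$ lie in the kernel of $\Psi+\Psi^\top$. Expanding $\langle\Psi(a-a'),a-a'\rangle=0$ gives
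$$\langle y,\bar x-x'\rangle=\langle s(y),w'\rangle+\langle w(y),s'\rangle.\tag{8}$$
This is a slack factorization in the sense of [6, 7], with the additional property that one factor is affine. It therefore extends to all $y\in\operatorname{span}N$. If $w(y)\in\mathcal K$ and $s(y)\in\mathcal K^*$, its right side is nonnegative for every $x'$, so $y\in N$. We conclude that
$$N=\{y\in\operatorname{span}N:\ w(y)\in\mathcal K,\ s(y)\in\mathcal K^*\}.$$

The free components of $s(y)$ vanish identically. Let $w_c$ and $s_c$ denote the components corresponding to $\mathcal K_0$. Since $\bar y\in\operatorname{ri}N$, they stay in the spans of the smallest faces containing $w_c(\bar y)$ and $s_c(\bar y)$. These two faces are orthogonal.

For vectors in the spans of orthogonal faces, the sum lies in $\mathcal K_0$ exactly when both vectors do. In a semidefinite factor, they occupy separate diagonal blocks. In the other factors, either one face is zero or both are rays. Hence $N$ is defined by $w_c(y)+s_c(y)\in\mathcal K_0$. Writing second-order cones with arrow matrices gives a matrix inequality of order $k$. Lemma 1 gives the facet bound. ∎

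**Proof of Theorem 2(b).** Write the second input as $\tilde x+y_0$, with $\tilde x\in\operatorname{ri}\mathcal C$ and $y_0\perp\mathcal C-\mathcal C$, and use this $y_0$ above. The set $\{\xi\in\Sigma:\Phi_1(\xi)=y_0\}$ is convex, projects onto $\mathcal C$, and has one point over $\tilde x$. So $w'$ and $s'$ are affine functions of $x'$.

The cone $\mathcal K_0\times\mathcal K_0$ embeds into a semidefinite cone by a linear isometry. For a second-order cone, use a multiple of $(t,u)\mapsto tI+\sum_iu_i\Lambda_i$, with anticommuting symmetric traceless involutions $\Lambda_i$. Equation (8) becomes
$$\langle y,\bar x-x'\rangle=\operatorname{tr}U(y)V(x'),$$
where $U$ and $V$ are affine and positive semidefinite on $N$ and $\mathcal C$, respectively.

The left side vanishes when $y=y_0$ or $x'=\bar x$. Hence $U(y_0)V(x')=0$ and $U(y)V(\bar x)=0$. Compressing both maps to $\ker U(y_0)\cap\ker V(\bar x)$ therefore preserves the trace of their product, and makes them linear in $y-y_0$ and $x'-\bar x$. Since $N-y_0=N$, we obtain linear maps, still denoted by $U$ and $V$, with
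$$\operatorname{tr}U(y)V(u)=-\langle y,u\rangle.$$
They are positive semidefinite on $N$ and on the tangent cone at $\bar x$, respectively.

As $\bar x$ is a vertex, $N$ is full-dimensional and $\bar y$ is in its interior. The range of $U(\bar y)$ contains that of every $U(y)$. After compressing to this range and applying inverse congruences to $U$ and $V$, we may assume $U(\bar y)=I$.

Let $u_1,\dots,u_l$ be the edge directions at $\bar x$. For $y$ in the facet $N\cap u_j^\perp$, positivity gives $U(y)V(u_j)=0$. This facet spans $u_j^\perp$, so for every $y$,
$$U(y)V(u_j)=\frac{\langle y,u_j\rangle}{\langle\bar y,u_j\rangle}V(u_j).$$
For generic $y$, these $l$ eigenvalues are distinct. The matrices $V(u_j)$ thus have mutually orthogonal ranges. They are nonzero, since their traces are $-\langle\bar y,u_j\rangle>0$. They are therefore linearly independent, and so are the $u_j$. This proves (b).

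For the final assertion of the theorem, the non-kink inputs projecting to a given vertex form a nonempty open set, as do the inputs projecting into $\operatorname{ri}\mathcal C$. So isolation almost everywhere forces simplicity. Conversely, in a minimal description of a simple polytope, active constraints have independent gradients. The primal–dual solution is then unique. Away from kinks, all active multipliers are positive, and (6) shows that $A$ is invertible. ∎

## C The Birkhoff case

Write $N=N_{\mathcal B_n}(I)$. This cone contains $I$ in its interior. It also contains $-E_{ij}$ for $i\ne j$, where $E_{ij}$ is a matrix unit, and both signs of every row or column indicator.

For any permutation matrix $P$, the maximizers of $\langle I+P,\cdot\rangle$ over $\mathcal B_n$ are exactly the doubly stochastic matrices supported within the support of $I+P$. This follows by maximizing row by row. The point $(I+P)/2$ lies in the relative interior of that face. Consequently,
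$$I+P\in N,\qquad\operatorname{proj}_{\mathcal B_n}\big(t(I+P)\big)=\tfrac12(I+P)\quad\text{for }t>\tfrac12,\tag{9}$$
and these inputs are not kinks.

The main step shows that a small matrix inequality valid on $N$ also accepts a point far outside $N$. We plant a random permutation and apply the matrix exponential method of Ahlswede and Winter [17]. The obstruction is analogous to the dimension bound for quantum random access codes [18].

**Lemma 3.** *Let $m$ be an integer with $2\le m\le n/2$, let $0<\tau<m$, and put $t_0=1+\tau m/(m-\tau)$. Let $\mathcal R$ be a linear map from $\mathbb R^{n\times n}$ to symmetric matrices of order $k\le2^{-m}\lfloor n/m\rfloor^\tau$, positive semidefinite on $N$. Then some permutation matrix $P$ with fewer than $m$ fixed points satisfies*
$$\mathcal R\big((t_0-1)I+t_0P\big)\succeq0.$$

*Proof.* Put $R_{ij}=\mathcal R(-E_{ij})\succeq0$ for $i\ne j$. Since $\mathcal R$ vanishes on row and column indicators,
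$$\mathcal R(E_{ii})=\sum_{j\ne i}R_{ij}=\sum_{j\ne i}R_{ji}.$$
Thus the $R_{ij}$ form a matrix-valued circulation with total $\mathcal R(I)$.

*A common bound on the layers.* Choose disjoint sets of indices $V_1,\dots,V_m$ of size $\omega=\lfloor n/m\rfloor\ge2$, numbered cyclically. Let $D_a$ be the sum of $R_{ij}$ over $i\in V_a$ and $j\in V_{a+1}$. Let $O$ be the sum over all arcs counted in no $D_a$.

For $a\ne b$, the flow leaving $V_{b+1}\cup\dots\cup V_a$ is at least $D_a$, and the flow entering it is at most $D_b+O$. Conservation gives $D_a\preceq D_b+O$, which also holds for $a=b$. Averaging over $b$,
$$D_a\preceq D:=\frac1m\sum_bD_b+O.$$
All $R_{ij}$ vanish on $\ker D$. If $D=0$, there is nothing to prove. Otherwise, restrict to its range and apply a congruence, so that $D$ is the identity.

*A random permutation.* Choose independent uniform bijections $\sigma_a:V_a\to V_{a+1}$. Let $P$ be the resulting permutation matrix, which fixes the fewer than $m$ remaining indices. Put
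$$Z_a=\sum_{i\in V_a}R_{i\sigma_a(i)},\qquad Z=\sum_aZ_a.$$
Then $0\preceq Z_a\preceq I$ and $\mathbb EZ_a=D_a/\omega\preceq I/\omega$. Convexity of $x\mapsto\omega^x$ on $[0,1]$ gives
$$\mathbb E\,\omega^{Z_a}\preceq I+(\omega-1)\mathbb EZ_a\preceq2I.$$
Apply the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, once for each layer. By independence,
$$\mathbb E\operatorname{tr}\omega^Z\le2^mk\le\omega^\tau.$$
Hence some choice of the bijections has $Z\preceq\tau D$.

*Conclusion.* Since $O\preceq\mathcal R(I)-Z$,
$$D=\tfrac1m\mathcal R(I)+\big(1-\tfrac1m\big)O\preceq\mathcal R(I)-\big(1-\tfrac1m\big)Z.$$
Therefore $(1+\tau-\tau/m)Z\preceq\tau\mathcal R(I)$. Dividing by $1-\tau/m$ gives $t_0Z\preceq(t_0-1)\mathcal R(I)$. Finally, $\mathcal R(P)\succeq-Z$, because each fixed point contributes $\mathcal R(E_{ii})\succeq0$. ∎

**Proof of Theorem 3.** Take $S$ from (7). Its domain $Y$ contains $N$, so it is the whole space. The map $S$ is positive semidefinite on $N$ and positive definite at one point of $N$. It is therefore positive definite throughout the interior of $N$.

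Write $S(y)=S(0)+\mathcal R(y)$. Since $N$ is a cone, $\mathcal R$ is positive semidefinite on it. Take $P$ and $t_0<t$ from Lemma 3. For $\theta=t(I+P)$,
$$\theta-I=\frac t{t_0}\big((t_0-1)I+t_0P\big)+\Big(\frac t{t_0}-1\Big)I.$$
Hence $S(\theta-I)\succeq S((t/t_0-1)I)\succ0$. So $\bar z$ is a strict local minimizer with invertible $A$, and it is a trap by (9).

For all nearby inputs, $\bar z$ and its affine multipliers remain a root of (2). By local uniqueness in the implicit function theorem, the computed Jacobian of $\pi(z)$ is zero. The true Jacobian is the orthogonal projector onto a subspace containing $I-P\ne0$. ∎

**Proof of Proposition 1.** In (4), keep only the cycles of length at most $L+1$ that meet the first $\lceil\log n\rceil$ indices. There are at most $n^L\lceil\log n\rceil$ of them, and $z=0$ remains regular.

The permutation $\sigma$ of $P$ moves one of these indices, say $i$. Put $y=t(I+P)-I$. If the cycle $\gamma$ of $\sigma$ through $i$ has length $l\le L+1$, then $\langle y,P_\gamma-I\rangle=l>0$. Otherwise, take $\gamma=(i,\sigma(i),\dots,\sigma^L(i))$, for which
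$$\langle y,P_\gamma-I\rangle=Lt-(L+1)(t-1)=L+1-t>0.$$
In either case, increasing $z_\gamma$ is a feasible descent direction. ∎

**Proof of Theorem 4.** Put $\varrho=8(m+1)\sqrt n$, and suppose for contradiction that $\alpha^2>2\varepsilon\varrho$. Let $\xi^0=(z^0,\nu^0,\lambda^0)$ be the solution at $2I$, and write $s=b-Mz$ for the slack. The $i$th complementarity row of $A$ has norm at most $\mu_i:=\lambda_i^0+s_i^0$. Thus $\mu_i\ge\alpha$, and exactly one of $\lambda_i^0,s_i^0$ is positive.

*The linear prediction.* For $\theta=2I+v$, define $\hat\xi(v)$ by
$$-A\big(\hat\xi(v)-\xi^0\big)=(\Pi^\top v,0,0).$$
This point satisfies stationarity and the equalities exactly. In each pair $(\lambda_i,s_i)$, the member that vanishes at $\xi^0$ still vanishes. Write the other member as $\mu_i(1+\langle q_i,v\rangle)$. Then $\hat\xi(v)$ is a primal–dual solution whenever $\langle q_i,v\rangle\ge-1$ for all $i$.

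*The prediction is accurate on $N$.* Let $v\in N$ with $\|v\|\le\varrho$, and let $\xi=(z,\nu,\lambda)$ be a solution at $2I+v$. Put $\eta_i=\lambda_i^0s_i+s_i^0\lambda_i\ge0$. Then
$$-A(\xi-\xi^0)=(\Pi^\top v,0,-\eta).$$
Subtract the two stationarity conditions and multiply by $z-z^0$ to obtain
$$(z-z^0)^\top Q(z-z^0)+\sum_i\eta_i=\langle v,\Pi(z-z^0)\rangle\le2\varepsilon\varrho.$$
The inequality holds because both inputs project to $I$. Consequently $\|\xi-\hat\xi(v)\|\le2\varepsilon\varrho/\alpha$. Since $\lambda,s\ge0$ and the rows of $M$ have norm at most one,
$$1+\langle q_i,v\rangle\ge-2\varepsilon\varrho/\alpha^2\ge-1.$$
The projection of $-q_i$ onto $N$ therefore has norm at most $2/\varrho$. By Moreau's decomposition, there is a vector $q_i'$, nonnegative on $N$, with $\|q_i-q_i'\|\le2/\varrho$.

*The program misses a kink.* Apply Lemma 3 with $\tau=m/2$ to $\mathcal R(v)=\operatorname{diag}(\langle q_i',v\rangle)$. We obtain $u=mI+(m+1)P$ with $\langle q_i',u\rangle\ge0$ for all $i$. Since $\|u\|\le\varrho/4$, we have $\langle q_i,u\rangle\ge-1/2$.

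Thus $\hat\xi(0)$, $\hat\xi(u)$ and $\hat\xi(2u)$ are all solutions, and their outputs have zero second difference. By (9), the true projections at these three inputs are $I$, $I$ and $(I+P)/2$. Hence $\frac12\|P-I\|\le4\varepsilon$. But $P$ moves more than $n/2$ indices, so $\|P-I\|>\sqrt n\ge8\varepsilon$, a contradiction. ∎
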